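\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Task Replication for Vehicular Cloud:\\
A Second-Moment Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a vehicular cloud, a roadside unit can help a task meet its deadline by sending copies of it to several vehicles. Chen and Xu proposed the algorithm DATE-V for learning where to send the copies, and bounded its regret by $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$ with explicit constants. We give a short proof of their bound that uses no tail inequality, no union bound and no classification of decisions as good or bad. Its only probabilistic lemma is proved by expanding a square. The algorithm, its parameters and the assumptions are unchanged. The resulting bound is smaller for every horizon and does not depend on the number of vehicles. The proof extends to delayed feedback at an additive cost of lower order. We also show that the delay term stated by Chen and Xu needs a correction when delays are long relative to the horizon.
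\end{abstract}

\section{Introduction}
Vehicular Cloud Computing lets a Road Side Unit (RSU) run tasks on the idle processors of passing vehicles. A vehicle may fail to return its result on time, so the RSU replicates each task and pays for every copy. The success probability of a copy is an unknown function of its context, such as the positions and speeds of the vehicles. Chen and Xu \cite{CX} model this as a contextual-combinatorial multi-armed bandit (CC-MAB). Their algorithm DATE-V cuts the context space into hypercubes and explores any available hypercube that has too few samples. Otherwise it acts greedily on the sample means. Their main result \cite[Proposition~2]{CX} is an explicit sublinear bound on its regret.

The difficulty in the analysis is that a greedy rule favors hypercubes whose means happen to be overestimated. The usual remedy is to show that all candidates are estimated well at once, with high probability. In \cite{CX}, sets of replications are classified as suboptimal or near-optimal, the choice of a suboptimal set is covered by three events, and Chernoff--Hoeffding bounds are summed over all such sets.

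We observe that simultaneous accuracy is unnecessary. The loss on a task involves only two sets, the oracle's and the learner's. The oracle's set does not depend on the data, so its errors are small on average. The learner's set does depend on the data, but each use of a hypercube adds a sample to it. The mean squared errors at successive uses of one hypercube are therefore dominated by a harmonic series. This leads to the following results.

1) We prove the regret bound of \cite{CX}, constants included, from a variance computation and the Cauchy--Schwarz inequality. The same computation serves both sets, and it applies directly to sample sizes that depend on the data.

2) We remove the term proportional to $\sum_{k\le B}\binom{V^{\max}}{k}$, where $B$ is the largest budget and $V^{\max}$ is the largest number of available vehicles. The guarantee thus holds uniformly in the size of the fleet.

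3) We handle delayed feedback by a deterministic perturbation of the estimates. This recovers the bound on the total delayed regret in \cite[Proposition~3]{CX} for all sufficiently large horizons. An example shows that their inequality does not hold for all parameter values.

Earlier work is discussed in Section~\ref{sec:related}, and the model is fixed in Section~\ref{sec:model}. Section~\ref{sec:main} recalls the algorithm and states the bounds. The example is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs, none of which relies on a cited result.

\section{Related Work}\label{sec:related}
Uniform partitions with a deterministic exploration threshold were used for contextual bandits by Tekin and van der Schaar \cite{TS}, and for multiple plays by M\"uller et al.\ \cite{MASK}. Chen, Xu and Lu \cite{CXL} treated volatile arms with submodular rewards. The proof in \cite{CX} belongs to this line, in which regret is divided among exploration, suboptimal choices and near-optimal choices. Yang et al.\ \cite{YPA} carried that proof over to coded computing, and their bound also contains a sum of binomial coefficients. Nika et al.\ \cite{NET} obtained better rates with a different algorithm, based on confidence bounds and adaptive partitions. From \cite{CX} we keep two elementary arguments, both written out below: the optimality of the greedy rule and the count of exploration phases.

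The textbook way to shorten such an analysis is to work on a ``clean event'' on which all estimates are accurate \cite[Chapter~1]{Sl}. That method still needs a confidence radius, an exponential inequality valid for adaptively collected samples, a union bound over hypercubes, and a charge for the failure event. Our proof has none of these steps.

The devices we use have precedents. Lemma~\ref{lem} is a form of the computation behind the H\'ajek--R\'enyi inequality \cite{HR} and its martingale version by Chow \cite{Ch}. Shin et al.\ \cite{SRR} study the risk of adaptively sampled means in much greater generality. Bounding the loss of a greedy choice by two estimation errors is standard \cite{FR1}. Accumulating squared errors along the learner's own choices is the basis of regression-oracle methods \cite{FR1,FR2}, which rely on randomized exploration. Our contribution is to combine these ideas into an analysis of threshold exploration that needs only second moments.

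Additive penalties for delay in stochastic bandits were established by Joulani et al.\ \cite{JGS}. Lancewicki et al.\ \cite{LSKM} allow delays to depend on rewards, and control the resulting bias by the fraction of missing observations. We use the same idea in Appendix~\ref{app:delay}.

\section{System Model}\label{sec:model}
\subsection{Tasks and Replication Quality}
We use the learning model of \cite{CX}. An arbitrary sequence of tasks $t=1,\dots,T$ is fixed, and is revealed to the RSU one task at a time. Task $t$ comes with an integer budget $b^t\ge1$ and a finite set $\V^t$ of possible replications. Each $v\in\V^t$ has a context $\phi^t_v\in[0,1]^D$. Put $B=\max_t b^t$. A set $\A\subseteq\V^t$ is \emph{feasible} if $|\A|\le b^t$, and the RSU selects a feasible set $\A^t$.

The \emph{quality} $q^t_v\in\{0,1\}$ indicates whether replication $v$ meets the deadline. Let $\F_t$ be the history consisting of the decisions $\A^1,\dots,\A^t$ and the outcomes of tasks $1,\dots,t-1$. Given $\F_t$, the qualities for task $t$ are independent, with means $\mu^t_v=\mu(\phi^t_v)$ for an unknown function $\mu$. This is the independence on which the reward formula and the concentration step of \cite{CX} rest.

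\subsection{Problem Formulation}
A task earns $1$ if some replication succeeds, and each replication costs $\eta\ge0$. With success probabilities $x=(x_v)$, the expected reward of a set $\A$ is
\[
u(x,\A)=1-\prod_{v\in\A}(1-x_v)-\eta|\A|.
\]
On the unit cube, every partial derivative of $u(\cdot,\A)$ lies in $[0,1]$. Hence
\begin{equation}\label{eq:lip}
|u(x,\A)-u(y,\A)|\le\sum_{v\in\A}|x_v-y_v|.
\end{equation}
An oracle that knows $\mu^t=(\mu^t_v)_{v\in\V^t}$ selects a fixed feasible maximizer $\A^{*,t}$ of $u(\mu^t,\cdot)$. The loss on task $t$ and the regret are
\[
\ell^t=u(\mu^t,\A^{*,t})-u(\mu^t,\A^t),\qquad R(T)=\E\sum_{t=1}^T\ell^t .
\]
Since $-\eta B\le u\le1$ on feasible sets, we always have $\ell^t\le1+\eta B$.

The \emph{greedy rule} with input $x$ starts from the empty set and repeatedly adds a replication that increases $u(x,\cdot)$ the most. It stops when no feasible addition gives a strict increase.

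\begin{proposition}[Exactness of the Greedy Rule \cite{CX}]\label{prop:greedy}
For every $x\in[0,1]^{\V^t}$, the greedy rule maximizes $u(x,\cdot)$ over feasible sets.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

\section{CC-MAB Regret from Second Moments}\label{sec:main}
\subsection{DATE-V with Non-delayed Feedback}
DATE-V has two parameters, an integer $h_T$ and a nondecreasing control function $K(t)\ge0$. It partitions $[0,1]^D$ into $N=h_T^D$ hypercubes of side $1/h_T$. Write $p^t_v$ for the hypercube containing $\phi^t_v$. Let $C^t(p)$ be the number of replications with context in $p$ selected before task $t$. Let $\hat\mu^t(p)$ be their average quality, or $0$ if there are none. Each task is handled in one of two phases.

1) \textbf{Exploration}: some $v\in\V^t$ has $C^t(p^t_v)\le K(t)$. The algorithm selects as many such replications as the budget allows, at random if there are too many, and applies greedy steps to any remaining budget. We use only the fact that at least one such replication is selected.

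2) \textbf{Exploitation}: every $v\in\V^t$ has $C^t(p^t_v)>K(t)$. The algorithm runs the greedy rule on $\hat\mu^t=(\hat\mu^t(p^t_v))_{v\in\V^t}$.

\subsection{Parameters and Regret Analysis}
\begin{assumption}[H\"older Condition]\label{as:holder}
For some $L,\alpha>0$, the function $\mu$ satisfies $|\mu(\phi)-\mu(\phi')|\le L\|\phi-\phi'\|_2^{\alpha}$ on $[0,1]^D$.
\end{assumption}
All logarithms are natural. We abbreviate
\[
z=\frac{2\alpha}{3\alpha+D},\qquad
\rho=1-\frac z2=\frac{2\alpha+D}{3\alpha+D},\qquad\text{so that}\quad
\rho-z=\frac{D}{3\alpha+D}.
\]

\begin{proposition}[Regret Upper Bound]\label{prop:main}
Under Assumption~\ref{as:holder}, for every $T\ge1$, DATE-V with $h_T=\lceil T^{1/(3\alpha+D)}\rceil$ and $K(t)=t^z\log t$ satisfies
\[
R(T)\le\bar R(T):=(1+\eta B)2^D\left(T^{\rho}\log T+T^{\rho-z}\right)
+\left(2BLD^{\alpha/2}+\frac{2B}{\rho}\right)T^{\rho}.
\]
\end{proposition}
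\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In this notation, the bound of \cite[Proposition~2]{CX} is exactly
\begin{equation}\label{eq:CX}
\bar R(T)+\left(1+\frac2\rho\right)BLD^{\alpha/2}T^\rho
+(1+\eta B)\frac{\pi^2}{3}\sum_{k=1}^B\binom{V^{\max}}{k},
\end{equation}
where $V^{\max}=\max_t|\V^t|$. So Proposition~\ref{prop:main} implies it for all parameter values.

\subsection{DATE-V with Delayed Feedback}
Now suppose that a quality is reported up to $L^{\max}$ time units after its task arrives, where $L^{\max}$ is the largest deadline. The delay may depend on the quality. As in \cite{CX}, the phase is still determined by the counters $C^t(p)$ of \emph{selected} replications. The estimate $\hat\mu^t(p)$ averages only the $M^t(p)\le C^t(p)$ qualities \emph{reported} so far, and keeps its initial value $0$ while $M^t(p)=0$.

The history $\F_t$ now includes the arrival times of tasks $1,\dots,t$, and all qualities and delays of earlier tasks, whether reported or not. By arrival rate $\lambda$ we mean that, given $\F_t$, the expected number of further tasks arriving within time $L^{\max}$ of task $t$ is at most $\lambda L^{\max}$. Both Poisson and evenly spaced arrivals have this property.

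\begin{proposition}[Regret with Delays]\label{prop:delay}
With the assumption and parameters of Proposition~\ref{prop:main}, the regret under delayed feedback satisfies
\[
R'(T)\le\bar R(T)+2B\lambda L^{\max}N\left(1+\log(BT)\right),
\]
where $N\le2^DT^{\rho-z}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

The bound on $R'(T)$ stated in \cite[Proposition~3]{CX} is \eqref{eq:CX} plus
\begin{equation}\label{eq:CXdelay}
\lambda L^{\max}(1+\eta B)(T^z\log T+1).
\end{equation}
Our delay term is at most the middle term of \eqref{eq:CX} as soon as
\[
2^{D+1}\lambda L^{\max}(1+\log(BT))\le3LD^{\alpha/2}T^z .
\]
With the other parameters fixed, that bound on $R'(T)$ therefore holds for all large $T$, even without \eqref{eq:CXdelay}. In particular, delay does not change the order of the regret bound, which is the conclusion drawn in \cite{CX}.

\section{An Example with Long Delays}\label{sec:example}
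We show that the sum of \eqref{eq:CX} and \eqref{eq:CXdelay} does not bound $R'(T)$ for all parameter values. Take $D=3$, $\alpha=L=B=1$, $\eta=1/2$ and $\mu\equiv1$, with one available replication per task. For an integer $n$, let $T=n^6$, so that $N=n^3$ and $K(T)=6n^2\log n$. Task $t$ arrives at time $t$, so $\lambda=1$. Every result returns exactly at its deadline $L^{\max}=n^3$. The contexts visit the hypercubes one after another, staying in each for $n^3$ consecutive tasks.

No quality from a hypercube is reported until its visit is over, so the estimate in use is always $0$. In each exploitation phase the greedy rule therefore selects nothing, while the oracle earns $1/2$. Each hypercube causes at most $K(T)+1$ exploration phases. Thus
\[
R'(T)\ge\tfrac12\left(n^6-6n^5\log n-n^3\right),
\]
whereas \eqref{eq:CX} and \eqref{eq:CXdelay} are both $O(n^5\log n)$. The reason is that each hypercube can make the learner wait separately. The delay term of Proposition~\ref{prop:delay} accounts for this through the factor $N$, and here it is tight up to a logarithmic factor.

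\section{Conclusion}\label{sec:conclusion}
The regret bound for DATE-V follows from one mean-square estimate for a single hypercube. It is applied at fixed times to the oracle's choices, and at the times of successive use to the learner's choices. Since the argument never ranges over the alternatives that neither of them takes, the number of vehicles does not enter the bound. The reward matters only through its range, inequality \eqref{eq:lip} and exact maximization, so the proof applies to other CC-MAB problems with these three properties.

\begin{thebibliography}{99}
\bibitem{CX} L.~Chen and J.~Xu, ``Task replication for vehicular cloud: Contextual combinatorial bandit with delayed feedback,'' in \emph{Proc. IEEE INFOCOM}, 2019. Numbering refers to arXiv:1812.04575.
\bibitem{TS} C.~Tekin and M.~van der Schaar, ``Distributed online learning via cooperative contextual bandits,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015. arXiv:1308.4568.
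\bibitem{MASK} S.~M\"uller, O.~Atan, M.~van der Schaar, and A.~Klein, ``Context-aware proactive content caching with service differentiation in wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, 2017.
\bibitem{CXL} L.~Chen, J.~Xu, and Z.~Lu, ``Contextual combinatorial multi-armed bandits with volatile arms and submodular reward,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{YPA} C.-S.~Yang, R.~Pedarsani, and A.~S.~Avestimehr, ``Edge computing in the dark: Leveraging contextual-combinatorial bandit and coded computing,'' arXiv:1912.09512.
\bibitem{NET} A.~Nika, S.~Elahi, and C.~Tekin, ``Contextual combinatorial volatile multi-armed bandit with adaptive discretization,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{Sl} A.~Slivkins, ``Introduction to multi-armed bandits,'' \emph{Found. Trends Mach. Learn.}, vol.~12, 2019. arXiv:1904.07272.
\bibitem{HR} J.~H\'ajek and A.~R\'enyi, ``Generalization of an inequality of Kolmogorov,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~6, 1955.
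\bibitem{Ch} Y.~S.~Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proc. Amer. Math. Soc.}, vol.~11, 1960.
\bibitem{SRR} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``On the bias, risk and consistency of sample means in multi-armed bandits,'' arXiv:1902.00746.
\bibitem{FR1} D.~J.~Foster and A.~Rakhlin, ``Foundations of reinforcement learning and interactive decision making,'' arXiv:2312.16730.
\bibitem{FR2} D.~P.~Foster and A.~Rakhlin, ``On submodular contextual bandits,'' arXiv:2112.02165.
\bibitem{JGS} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Online learning under delayed feedback,'' in \emph{Proc. ICML}, 2013. arXiv:1306.0686.
\bibitem{LSKM} T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour, ``Stochastic multi-armed bandits with unrestricted delay distributions,'' in \emph{Proc. ICML}, 2021. arXiv:2106.02436.
\end{thebibliography}

\appendices
\section{Proof of Proposition \ref{prop:greedy}}\label{app:greedy}
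\begin{proof}
Adding $v$ to $\A$ changes the reward by $x_v\prod_{w\in\A}(1-x_w)-\eta$, so each addition made by the greedy rule takes a largest remaining $x_v$. Label the replications so that $x_1\ge x_2\ge\cdots$. The first $k$ of them form a best set of size $k$; call its reward $u_k$. The increments $u_k-u_{k-1}=x_k\prod_{i<k}(1-x_i)-\eta$ are nonincreasing. The rule passes through $u_0,u_1,\dots$ for as long as the increment is positive and the size is feasible. It therefore ends at the maximum.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
Let $S^t(p)$ be the sum of the noise terms $q^s_v-\mu^s_v$ over the $C^t(p)$ replications selected in $p$ before task $t$.

\begin{lemma}[Mean-Square Error]\label{lem}
For every hypercube $p$, real $k>0$ and $(\F_t)$-stopping time $\tau\le T$,
\[
\E\left[\frac{S^\tau(p)^2}{\max\{C^\tau(p),k\}^2}\right]\le\frac1{2k}.
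\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem}]
Drop $p$ from the notation and put $Y^t=(S^t)^2/\max\{C^t,k\}^2$, so $Y^1=0$. The history $\F_t$ determines $S^t$, $C^t$ and $C^{t+1}$. Given $\F_t$, the increment $S^{t+1}-S^t$ has mean $0$ and variance at most $(C^{t+1}-C^t)/4$. Expanding the square,
\[
\E[Y^{t+1}\mid\F_t]\le\frac{(S^t)^2+(C^{t+1}-C^t)/4}{\max\{C^{t+1},k\}^2}
\le Y^t+\frac14\int_{C^t}^{C^{t+1}}\frac{dx}{\max\{x,k\}^2}.
\]
Multiply by the indicator of $\{t<\tau\}\in\F_t$, take expectations and sum over $t$. This gives $\E Y^\tau\le\frac14\int_0^\infty\max\{x,k\}^{-2}\,dx=1/(2k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By the choice of $h_T$, we have $N\le2^DT^{\rho-z}$, and $\mu$ varies by at most $\delta=LD^{\alpha/2}T^{-z/2}$ on each hypercube.

\emph{1) Exploration.} Each exploration phase raises a counter whose value was at most $K(T)$. There are thus at most $N(K(T)+1)$ such phases. They lose at most $(1+\eta B)N(K(T)+1)$, which is at most the first term of $\bar R(T)$. If $NK(T)>T$, this amount covers the loss on all $T$ tasks and we are done. So assume $NK(T)\le T$, that is,
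\begin{equation}\label{eq:small}
N\log T\le T^{1-z}.
\end{equation}

\emph{2) Exploitation.} Put $e^t(p)=|S^t(p)|/C^t(p)$ if $C^t(p)>K(t)$, and $e^t(p)=0$ otherwise. When $C^t(p)>0$, the estimate $\hat\mu^t(p)$ is $S^t(p)/C^t(p)$ plus an average of values of $\mu$ on $p$. In an exploitation phase we therefore have
\begin{equation}\label{eq:est}
|\hat\mu^t(p^t_v)-\mu^t_v|\le\delta+e^t(p^t_v)\qquad(v\in\V^t).
\end{equation}
Also $u(\hat\mu^t,\A^{*,t})\le u(\hat\mu^t,\A^t)$ by Proposition~\ref{prop:greedy}. Applying \eqref{eq:lip} to these two sets gives
\begin{equation}\label{eq:loss}
\ell^t\le2B\delta+\sum_{v\in\A^{*,t}}e^t(p^t_v)+\sum_{v\in\A^t}e^t(p^t_v).
\end{equation}
The right side is nonnegative for every task, so its sum over all $t\le T$ bounds the total exploitation loss. Its first term contributes $2B\delta T=2BLD^{\alpha/2}T^\rho$. It remains to bound the contribution of each of the other two by $BT^\rho/\rho$.

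\emph{3) The oracle's set.} We have $e^1(p)=0$. For $t\ge2$, Lemma~\ref{lem} with $\tau=t$ and $k=K(t)$ gives $\E\,e^t(p)\le(2K(t))^{-1/2}\le t^{-z/2}$, because $2\log t\ge1$. The hypercubes $p^t_v$ with $v\in\A^{*,t}$ are not random, so
\[
\E\sum_{t=1}^T\sum_{v\in\A^{*,t}}e^t(p^t_v)\le B\sum_{t=1}^Tt^{-z/2}\le\frac{BT^\rho}{\rho}.
\]

\emph{4) The learner's set.} Let $U^t=\{p^t_v:v\in\A^t\}$ be the set of hypercubes used on task $t$, and fix a hypercube $p$. On the first task that uses $p$ we have $e^t(p)=0$. On the $(j+1)$-th we have $C^t(p)\ge j$. Apply Lemma~\ref{lem} with $k=j$ and with $\tau$ the index of that task, or $\tau=T$ if there is none. This is a stopping time because $\F_t$ contains the decision $\A^t$. Summing over $j$,
\[
\E\sum_{t:\,p\in U^t}e^t(p)^2\le\sum_{j=1}^{T-1}\frac1{2j}\le\sum_{j=1}^{T-1}\frac1{j+1}\le\log T .
\]
The Cauchy--Schwarz inequality and \eqref{eq:small} now give
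\[
\E\sum_{t=1}^T\sum_{v\in\A^t}e^t(p^t_v)
\le B\,\E\sum_{t=1}^T\Bigl(\sum_{p\in U^t}e^t(p)^2\Bigr)^{1/2}
\le B\sqrt{TN\log T}\le BT^\rho .
\]
Since $\rho<1$, this completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:delay}}\label{app:delay}
\begin{proof}
Define $S^t(p)$ and $e^t(p)$ from all selected replications, reported or not. Lemma~\ref{lem} and steps 1, 3 and 4 above hold as written. Only \eqref{eq:est}, and with it \eqref{eq:loss}, must be changed.

Give the $i$-th replication selected in each hypercube the weight $1/i$, in any fixed order within a task. Let $W^t$ be the total weight of the replications selected earlier and still unreported when task $t$ is decided. Suppose $C^t(p)>0$. The average of all $C^t(p)$ qualities is a convex combination of $\hat\mu^t(p)$, with coefficient $M^t(p)/C^t(p)$, and a number in $[0,1]$. So it differs from $\hat\mu^t(p)$ by at most
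\[
\frac{C^t(p)-M^t(p)}{C^t(p)}\le W^t,
\]
where the inequality holds because each unreported replication in $p$ has weight at least $1/C^t(p)$. Thus \eqref{eq:est} and \eqref{eq:loss} hold with $\delta+W^t$ in place of $\delta$, and
\[
R'(T)\le\bar R(T)+2B\,\E\sum_{t=1}^TW^t .
\]

Let $w^s$ be the total weight of the replications in $\A^s$, and let $d^s$ be the number of further tasks arriving within time $L^{\max}$ of task $s$. Then $\sum_tW^t\le\sum_sw^sd^s$. The weight $w^s$ is determined by $\F_s$, and $\E[d^s\mid\F_s]\le\lambda L^{\max}$. No hypercube receives more than $BT$ replications, so
\[
\E\sum_{t=1}^TW^t\le\lambda L^{\max}\,\E\sum_{s=1}^Tw^s
\le\lambda L^{\max}N\left(1+\log(BT)\right).\qedhere
\]
\end{proof}
\end{document}
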